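# Akaike information criterion and minimum divergence for segmented regression models with a change-plane

Claude

*Autonomous unpublished manuscript*

## Abstract

When the boundary between two segments depends on covariates, segmented regression is called change-plane regression. For a scalar change-point, Nakajima and Ninomiya (2025) showed that the AIC penalty is 2 at a kink and 6 at a small jump, their aim being a fit with small Kullback–Leibler divergence. We determine both the penalty and the smallest attainable divergence for a small jump across a hyperplane with $d\to\infty$ unknown coefficients. For maximum likelihood, the penalty per coefficient is $3\sqrt6=7.348\ldots$ and the divergence is asymptotic to $(3\sqrt6/4)d/n$. The exact local minimax divergence is $\sqrt2\,d/n$, so maximum likelihood is inefficient. A smoothed likelihood with an explicit bandwidth attains the minimum, and its penalty is $2\sqrt2$. These constants are the same for all exponential families and for a large class of non-Gaussian covariates. The only restriction on the growth of $d$ is $d=o(n\delta^2)$, where $\delta$ is the jump size.

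## 1 Introduction

In many applications of segmented regression, the place where the regression function jumps varies between individuals. Examples are subgroups in clinical trials (Fan et al. 2017) and regimes in economics (Lee et al. 2021). A basic model is

$$y_i=I(x_i\le\tau^{\rm T}z_i)\,w_i^{\rm T}\theta^{[1]}+I(x_i>\tau^{\rm T}z_i)\,w_i^{\rm T}\theta^{[2]}+\epsilon_i,\qquad i\in\{1,\ldots,n\},$$

where $z_i\in\mathbb R^d$. The case $z_i=1$ is the ordinary change-point model. Deciding which covariates enter $z_i$ is a model selection problem.

For fixed $d$, the least squares estimator of $\tau$ converges in law to the maximizer of a design-dependent random field (Lee et al. 2021, Yu and Fan 2021, Kang et al. 2022). Following Horowitz (1992), Seo and Linton (2007) smoothed the indicator, obtaining asymptotic normality at a slower rate. Mukherjee et al. (2020) brought that rate arbitrarily close to $1/n$. For growing $d$ and a fixed jump, Mukherjee et al. (2021) obtained the rate $(d/n)\log(n/d)$, without constants.

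As for AIC, the penalty 6 of Ninomiya (2015) and Nakajima and Ninomiya (2025) comes from the explicit law of the maximum of a drifted Brownian motion. Grønneberg et al. (2026) also treat scalar change-points. For a change-plane, the Brownian motion is replaced by a field whose maximum has no known law. Moreover, AIC only compares maximum likelihood fits, and maximum likelihood can be inefficient in non-regular models (Ibragimov and Has'minskii 1981). If the goal is small divergence, one should also ask how small it can be made.

We answer both questions for $d\to\infty$, in the small-jump regime in which the penalty 6 was derived. With the scale $r\asymp d/(n\delta^2)$ defined in Section 2, the limits are as follows.

| | $n\times{}$divergence$/d$ | $\lvert\hat\tau-\tau^*\rvert/r$ | penalty per coefficient |
|---|---|---|---|
| maximum likelihood | $3\sqrt6/4$ | $3\sqrt6/2$ | $3\sqrt6$ |
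| smoothing with bandwidth $2\sqrt2\,r$ | $\sqrt2$ | $2\sqrt2$ | $2\sqrt2$ |
| local minimax bound | $\sqrt2$ | $2\sqrt2$ | |

The one deep result that we use is the Parisi formula for spherical spin glasses at zero temperature (Chen and Sen 2017, Jagannath and Tobasco 2017). The link between spin glasses and Gaussian fields with isotropic increments appears in Fyodorov and Sommers (2007) and Klimovsky (2012). Related exact calculations, with $d$ proportional to $n$, concern Bayes procedures (Opper and Haussler 1991, Barbier et al. 2019), optimal losses for the perceptron (Kinouchi and Caticha 1996), and non-convex risk minimization (Montanari and Zhou 2026). Our main tasks are to reduce a discontinuous likelihood with non-Gaussian covariates to an isotropic field, and to prove a lower bound for all estimators.

Section 2 gives the model and the rate of convergence. Section 3 derives the exact errors and AIC. Section 4 proves the minimax bound, and Section 5 discusses the scope of the results.

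## 2 Preparation

Let $(x_i,z_i,y_i)$ be independent copies of $(x,z,y)$, whose law may depend on $n$. Let $q(x\mid z)$ be the conditional density of $x$, and let $w=w(x,z)\in\mathbb R^p$ with $p$ fixed. Put $\ell(\vartheta)=yw^{\rm T}\vartheta-a(w^{\rm T}\vartheta)+b(y)$. The conditional law of $y$ is given by

$$\log f(y\mid x,z;\xi)=I(x\le\tau^{\rm T}z)\,\ell(\theta^{[1]})+I(x>\tau^{\rm T}z)\,\ell(\theta^{[2]}),\qquad \xi=(\theta,\tau)\in\Theta^2\times\mathcal T.$$

True values carry an asterisk. We write $g(\xi;x,z,y)$ for the log-likelihood ratio of $\xi$ to $\xi^*$, and ${\rm KL}(\xi)=-{\rm E}g(\xi;x,z,y)$. Define

$$\delta=|\theta^{[1]*}-\theta^{[2]*}|,\qquad j(x,z)=\{w^{\rm T}(\theta^{[1]*}-\theta^{[2]*})\}^2a''(w^{\rm T}\theta^{[1]*}),$$

$$\chi(z)=j(\tau^{*\rm T}z,z)\,q(\tau^{*\rm T}z\mid z).$$

Throughout, $c$ and $C$ are positive constants independent of $n$, $B_R$ is the centered Euclidean ball of radius $R$ in $\mathbb R^d$, and $G$ is an independent ${\rm N}(0,1)$ variable.

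**Assumption 1.**

(a) $\Theta$ is a fixed compact convex set and $|w|\le C$. For $\vartheta\in\Theta$, $w^{\rm T}\vartheta$ stays in a fixed compact interval interior to the natural parameter space, on which $a''>0$.

(b) ${\rm E}[zz^{\rm T}]=I_d$, $q\le C$, and $q$ and $w$ are $C$-Lipschitz in $x$.

(c) ${\rm E}[\chi(z)|u^{\rm T}z|]\ge c\delta^2|u|$ for all $u$.

(d) $\mathcal T\supset\tau^*+B_c$. For $\tau\in\mathcal T$, we have ${\rm E}[ww^{\rm T}I_A]\succeq cI_p$ for both $A=\{x\le\min(\tau^{\rm T}z,\tau^{*\rm T}z)\}$ and $A=\{x>\max(\tau^{\rm T}z,\tau^{*\rm T}z)\}$.

**Assumption 2.** $d\to\infty$, $\delta\to0$, and $d/(n\delta^2)\to0$.

**Assumption 3.** If $|v_n|=1$ and $|v_n|_\infty\to0$, then $v_n^{\rm T}z$ converges in law to ${\rm N}(0,1)$.

The conditions on $z$ need only hold after an invertible linear transformation. Condition (d) is a trimming condition. As an example, let $z$ consist of an intercept and independent standardized variables with any fixed law. Let $x$ be an independent standard Gaussian variable, $w=1$ and $|\tau^*|\le C$. Then Assumptions 1 and 3 hold for Gaussian, Bernoulli and Poisson responses, with $\mathcal T=\{\tau:c\le{\rm P}(x\le\tau^{\rm T}z)\le1-c\}$ for small $c$.

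Put $J=\sqrt{2/\pi}\,{\rm E}\chi$ and $\omega=\chi/{\rm E}\chi$. Assumption 1 gives $J\asymp\delta^2$ and $\omega\le C$. Let $r$ be any deterministic sequence with

$$r=(1+o(1))\,\frac{d}{nJ}.$$

Thus $r\to0$ and $nr\delta^2\asymp d$. We use the local coordinates $\tau=\tau^*+ru$ and $e_i=(x_i-\tau^{*\rm T}z_i)/r$.

Fix $h\ge0$. With $\Phi$ the standard Gaussian distribution function, let $K_i(u)=\Phi((\tau^{\rm T}z_i-x_i)/(hr))$, read as $I(x_i\le\tau^{\rm T}z_i)$ when $h=0$. Define

$$\Lambda_h(\theta,u)=\sum_{i=1}^n\big[K_i(u)\ell_i(\theta^{[1]})+\{1-K_i(u)\}\ell_i(\theta^{[2]})-\log f(y_i\mid x_i,z_i;\xi^*)\big].$$

The estimator $\hat\xi_h=(\hat\theta,\tau^*+r\hat u)$ is any measurable point at which $\Lambda_h$ is within 1 of its supremum over the parameter space. For $h=0$ it is the maximum likelihood estimator. For $h>0$ it is the smoothed estimator with bandwidth $hr$.

Put $L_h(u)=\Lambda_h(\theta^*,u)$, $\bar L_h=L_h-{\rm E}L_h$, and

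$$\psi_h(t)=\sqrt{\pi/2}\;{\rm E}|t+hG|,\qquad \|u\|_h={\rm E}[\omega\,\psi_h(u^{\rm T}z)].$$

The function $\psi_h$ is even, convex and 2-Lipschitz. It satisfies $\psi_h(0)=h$ and ${\rm E}\psi_h(t+\rho G)=\psi_{\sqrt{\rho^2+h^2}}(t)$. The *variogram* of a process $X$ is ${\rm V}[X(u)-X(v)]$. The next two lemmas are proved in the Appendix.

**Lemma 1.** Under Assumptions 1 and 2, uniformly on any fixed ball,

$${\rm E}L_h(u)=-\tfrac d2\|u\|_h+o(d),\tag{1}$$

and for fixed $t\in\mathbb R$ the variogram of $L_h+tL_0$ is

$$d\big\{\|u-v\|_{\sqrt2h}-\sqrt2h+2t(\|u-v\|_h-h)+t^2\|u-v\|_0\big\}+o(d).\tag{2}$$

The function ${\rm E}L_h$ is $Cd$-Lipschitz. For large $n$, on the whole parameter space,

$$-{\rm E}\Lambda_h(\theta,u)\ge c\{n|\theta-\theta^*|^2+d\min(|u|,1/r)\}-Cd.\tag{3}$$

**Lemma 2.** Suppose that Assumptions 1 and 2 hold. Let $\lambda$ be a function of one observation with ${\rm E}[e^{c|\lambda|/\delta}\mid x,z]\le C$, and let $\nu$ be a signed measure with $\int(1+|s|)|\nu|({\rm d}s)\le C$. Let $Z(u)$ be

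$$\sum_{i=1}^n\lambda_i\int\{I(e_i\le u^{\rm T}z_i+s)-I(e_i\le0)\}\,\nu({\rm d}s)$$

minus its mean, and let $\Gamma$ be the centered Gaussian process with the same covariance. For all $R\ge1$, Borel sets $U\subset B_R$, probability measures $\pi$ on $B_R$, and deterministic $Cd$-Lipschitz functions $\mu$,

$${\rm E}\Big|\sup_U(Z+\mu)-{\rm E}\sup_U(\Gamma+\mu)\Big|\le Cd(\delta R)^{1/3}\log(R/\delta)+C\sqrt{dR},\tag{4}$$

$${\rm E}\sup_{B_R}|Z|\le Cd\sqrt R,\tag{5}$$

$$\Big|{\rm E}\log\int e^{Z+\mu}{\rm d}\pi-{\rm E}\log\int e^{\Gamma+\mu}{\rm d}\pi\Big|\le Cd\delta R.\tag{6}$$

Moreover, ${\rm V}[\Gamma(u)]\le Cd(1+|u|)$, and the variogram of $\Gamma$ is at most $Cd|u-v|$.

The choice $\lambda=\ell(\theta^{[1]*})-\ell(\theta^{[2]*})$ and $\nu={\rm N}(0,h^2)$ gives $Z=\bar L_h$. Adding an atom of mass $t$ at zero gives $\bar L_h+t\bar L_0$. We first deduce a rate with no logarithmic factor.

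**Theorem 1.** Under Assumptions 1 and 2, $|\hat u|=O_{\rm P}(1)$ and $n|\hat\theta-\theta^*|^2=o_{\rm P}(d)$. Moreover,

$$\Lambda_h(\hat\theta,\hat u)=L_h(\hat u)+o_{\rm P}(d),\qquad \Lambda_0(\hat\theta,\hat u)=L_0(\hat u)+o_{\rm P}(d),$$

$$n{\rm KL}(\hat\xi_h)=\tfrac d2\|\hat u\|_0+o_{\rm P}(d).$$

*Proof.* Consider halfspace indicators in $(x,z)$ multiplied by $\lambda$, by a coordinate of $w\{y-a'(w^{\rm T}\vartheta)\}$ with $\vartheta\in\Theta$, or by an entry of $ww^{\rm T}$. These classes have uniform $\varepsilon$-entropy at most $Cd\log(C/\varepsilon)$. By Theorem 2.14.1 of van der Vaart and Wellner (1996), the expected supremum of their centered sums is at most $C\sqrt{nd}$ times the $L^2$ norm of the envelope. Since $K_i(u)$ is an average of halfspace indicators, we have uniformly

$$|\Lambda_h-{\rm E}\Lambda_h|\le O_{\rm P}(\sqrt{nd})(|\theta-\theta^*|+\delta).$$

By Assumption 1(d), we also have $cnI\preceq-\nabla^2_\theta\Lambda_h\preceq CnI$ everywhere, with probability tending to 1.

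Now $\Lambda_h(\hat\theta,\hat u)\ge L_h(0)-1=O_{\rm P}(d)$ and $\delta\sqrt{nd}\asymp d/\sqrt r$. Hence (3) gives $|\hat u|=O_{\rm P}(r^{-1/2})$, and we may assume $|\hat u|\le r^{-2/3}$.

Let $S_h(u)=\nabla_\theta\Lambda_h(\theta^*,u)$. The true score $S_0(0)$ is $O_{\rm P}(\sqrt n)$. Each coordinate of $\delta\{S_h(u)-S_0(0)\}$ has the form in Lemma 2, with mean $O(d(1+|u|))$. Thus (5) gives, uniformly for $|u|\le r^{-2/3}$,

$$|S_h(u)|^2/n\le O_{\rm P}(1+dr^{1/3})+Cdr(1+|u|)^2=o_{\rm P}(d)(1+|u|).$$

Taylor's formula gives

$$-1\le\Lambda_h(\hat\theta,\hat u)-L_h(\hat u)\le|S_h(\hat u)||\hat\theta-\theta^*|-cn|\hat\theta-\theta^*|^2.$$

Therefore both this difference and $n|\hat\theta-\theta^*|^2$ are $o_{\rm P}(d)(1+|\hat u|)$.

Summing (5) over dyadic radii shows that $\sup_u|\bar L_h(u)|/(1+|u|)^{2/3}=O_{\rm P}(d)$. With (3), we obtain

$$|\hat u|\le O_{\rm P}(1)(1+|\hat u|)^{2/3}+o_{\rm P}(1)(1+|\hat u|),$$

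so $|\hat u|=O_{\rm P}(1)$. The assertions about $\Lambda_0$ and $n{\rm KL}=-{\rm E}\Lambda_0$ follow from Taylor's formula in $\theta$, the same bounds on $S_0$ and its mean, and (1). ∎

## 3 AIC for change-plane regression models

We use two standard Gaussian bounds (see Adler and Taylor 2007). Let $X$ and $Y$ be centered Gaussian processes on a subset of $B_R$, with the variogram of $X$ at most $C|u-v|$. For $\varepsilon\le2R$, Dudley's inequality gives

$${\rm E}\sup_{|u-v|\le\varepsilon}|X(u)-X(v)|\le C\sqrt{d\varepsilon\log(6R/\varepsilon)}.\tag{7}$$

If the variogram of $X$ exceeds that of $Y$ by at most $\varepsilon$, then

$${\rm E}\sup X\le{\rm E}\sup Y+C\sqrt{d\varepsilon\log(6R/\varepsilon)}.\tag{8}$$

To see (8), pass to an $\varepsilon$-net by (7), add independent ${\rm N}(0,\varepsilon/2)$ variables to $Y$, and apply the Sudakov–Fernique inequality.

Two more lemmas are needed. The first is a computation with the Parisi formula and is proved in the Appendix.

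**Lemma 3.** Let $W_h$ be the centered Gaussian field on $\mathbb R^d$ with $W_h(0)=0$ and variogram $\sqrt{|u-v|^2+2h^2}-\sqrt2h$. Whether the supremum is over the sphere or the ball of radius $\rho>0$,

$$\frac{{\rm E}\sup W_h}{\sqrt d}\to m_h(\rho)=\begin{cases}2^{-3/4}h^{-1/2}\rho&(\rho^2\le2h^2),\\[2pt] 2^{-1/4}\{3^{3/4}(\rho^2+h^2)^{1/4}-2h^{1/2}\}&(\rho^2>2h^2).\end{cases}$$

The norm $\|\cdot\|_0$ need not be close to the Euclidean norm, because $z$ is not Gaussian and the weight $\omega$ is arbitrary. The second lemma shows that it is nearly Euclidean on each of subexponentially many cells. The greedy construction is in the spirit of Frieze and Kannan (1999).

**Lemma 4.** Under Assumptions 1–3, for fixed $R$, the ball $B_R$ is a union of $e^{o(d)}$ Borel cells $V$ with centers $u_V\in B_{2R}$ such that, uniformly in $V$, in $u,v\in V$ and in $h\ge0$,

$$\|u\|_h=\|u_V\|_{\sqrt{|u-u_V|^2+h^2}}+o(1),\qquad \|u-v\|_h=\sqrt{|u-v|^2+h^2}+o(1).\tag{9}$$

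One cell $V_0$ is convex and symmetric, has center 0, and contains a fraction $1-o(1)$ of the sphere of radius $R$.

*Proof.* Call $v$ *flat* if $|v|\le2R$ and $|v|_\infty\le2d^{-1/4}$. Fix $\varepsilon>0$. We claim that there is an integer $k$ such that, for large $n$, every $s\in B_R$ admits an orthogonal projection $P_s$ of rank less than $k$ with

$$\big|{\rm E}\,\omega\psi_h((s+v)^{\rm T}z)-{\rm E}\,\omega\psi_h((s+P_sv)^{\rm T}z+|v-P_sv|G)\big|\le\varepsilon\tag{10}$$

for all flat $v$ and all $h$.

Suppose that this fails for a given $k$ along a subsequence. For some $s$ depending on $n$, we can then successively choose flat $v_1,\ldots,v_k$, each violating (10) for the projection onto the span of its predecessors. Let $\varphi_l$ be the corresponding function $\pm\psi_h$, with the sign making the difference positive.

Write the Gram–Schmidt decomposition as $v_l=\sum_{i\le l}c_{li}\bar v_i$. The violation forces $c_{ll}\ge c\varepsilon$, so $|\bar v_l|_\infty\to0$ by induction. By Assumption 3 and the Cramér–Wold device, $\gamma=(\bar v_l^{\rm T}z)_{l\le k}$ converges in law to ${\rm N}(0,I_k)$. Its second moments are bounded, so expectations converge uniformly over 1-Lipschitz functions. Put

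$$M(t)=\frac1k\sum_{l=1}^k\Big\{\varphi_l\Big(t+\sum_{i\le l}c_{li}\gamma_i\Big)-{\rm E}_G\,\varphi_l\Big(t+\sum_{i<l}c_{li}\gamma_i+c_{ll}G\Big)\Big\}.$$

By construction, ${\rm E}[\omega M(s^{\rm T}z)]>\varepsilon$.

If $\gamma$ were Gaussian, the summands would be martingale differences with bounded variances. Hence $\sup_t{\rm E}|M(t)|\le Ck^{-1/2}+o(1)$. Also, $M$ is 4-Lipschitz in $t$, and $\sup_t|M(t)|\le Ck^{-1}\sum_l(1+|\gamma_l|)$. Use a grid of mesh $1/A$ on $[-A,A]$, and the Cauchy–Schwarz inequality on $\{|s^{\rm T}z|>A\}$. This gives

$$\varepsilon<C(A^2k^{-1/2}+A^{-1})+o(1),$$

with $C$ independent of $k$. Taking $A=k^{1/6}$ and $k$ large gives a contradiction, which proves the claim.

For $u\in B_R$, round each coordinate toward zero to a multiple of $d^{-1/4}$. Call the result $s$, and put $v=u-s$. The integer vector $d^{1/4}s$ has $\ell^1$ norm at most $R^2\sqrt d$, so there are at most $(2d+1)^{R^2\sqrt d}=e^{o(d)}$ values of $s$.

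For each $s$, split the corresponding points into a bounded number of cells on which both $P_sv$ and $P_0v$ have diameter at most $\varepsilon$. Take $u_V=s+P_sv$ for any one member of the cell. Then (10) gives the first relation in (9) with error $C\varepsilon$. The difference of two members of a cell is flat, so (10) with $s=0$ gives the second.

Add the cell $V_0=\{u\in B_R:|u|_\infty\le d^{-1/4},\ |P_0u|\le\varepsilon\}$, which satisfies the same bounds. A uniform point on the sphere of radius $R$ misses $V_0$ with probability at most $2de^{-\sqrt d/(2R^2)}+kR^2/(d\varepsilon^2)$. Letting $\varepsilon\to0$ sufficiently slowly completes the proof. ∎

We can now find the error at every bandwidth.

**Theorem 2.** Under Assumptions 1–3, $|\hat\tau-\tau^*|/r\to\rho_h$ and $n{\rm KL}(\hat\xi_h)/d\to\rho_h/2$ in probability, where

$$\rho_h^2=\begin{cases}27/2-h^2&(0\le h\le3/\sqrt2),\\[2pt] \sqrt2\,h^2/(h-\sqrt2)&(h\ge3/\sqrt2).\end{cases}$$

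Also $L_h(\hat u)/d\to F_h(\rho_h)$ in probability, where $F_h(\rho)=m_h(\rho)-\frac12\sqrt{\rho^2+h^2}$.

*Proof.* As a function of $s=\sqrt{\rho^2+h^2}$, $m_h$ has derivative $2^{-3/4}h^{-1/2}s/\rho$ on the first branch and $2^{-5/4}3^{3/4}s^{-1/2}$ on the second. This derivative is continuous and strictly decreasing, and it equals $1/2$ at $\rho=\rho_h$. Hence $\rho_h$ is the unique maximizer of $F_h$.

Fix $R>\rho_h$, and let $\Gamma$ correspond to $\bar L_h$. By (4), for any deterministic Borel $U\subset B_R$,

$$\sup_UL_h={\rm E}\sup_U(\Gamma+{\rm E}L_h)+o_{\rm P}(d).\tag{11}$$

For a lower bound, take $U=V_0\cap\{|u|=\rho_h\}$. By rotational invariance, a maximizer of $W_h$ on this sphere can be chosen to be uniformly distributed, so it lies in $U$ with probability $1-o(1)$. The oscillation of $W_h$ has $L^2$ norm $O(\sqrt d)$ by (7) and Gaussian concentration. Therefore ${\rm E}\sup_UW_h=\sqrt d\{m_h(\rho_h)+o(1)\}$. Now (1), (2), (8), (9) and Theorem 1 give

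$$L_h(\hat u)\ge dF_h(\rho_h)-o_{\rm P}(d).\tag{12}$$

For an upper bound, cut each cell into pieces on which $|u-u_V|$ varies by at most $1/d$. There are still $e^{o(d)}$ pieces. Consider a piece $Q$, and let $\rho=\sup_Q|u-u_V|$. Since $W_h$ has stationary increments, the same four formulas give

$${\rm E}\sup_Q(\Gamma+{\rm E}L_h)\le d\Big\{m_h(\rho)-\tfrac12\|u_V\|_{\sqrt{\rho^2+h^2}}+o(1)\Big\}.\tag{13}$$

This is uniform in $Q$, because the convergence for balls in Lemma 3 is locally uniform by monotonicity.

By Jensen's inequality and Assumption 1(c), $\|u_V\|_s\ge\psi_s(c|u_V|)\ge s$. For fixed $\eta>0$, the last inequality has a uniformly positive gap when $|u_V|\ge\eta$ and $s$ is bounded. Each supremum in (13) is sub-Gaussian about its mean with variance proxy $Cd$. Taking the maximum over $e^{o(d)}$ pieces therefore adds only $o(d)$ to the largest expectation.

It follows from (11) that $\sup_{B_R}L_h\le dF_h(\rho_h)+o_{\rm P}(d)$. On the union of the pieces with $|u_V|\ge\eta$ or $|\rho-\rho_h|\ge\eta$, the bound improves by $c_\eta d$ for some $c_\eta>0$. By (12), $\hat u$ avoids this union with probability tending to 1. On every other piece, (9) shows that both $|u|$ and $\|u\|_0$ are within $C\eta+o(1)$ of $\rho_h$. Since $R$ and $\eta$ are arbitrary, Theorem 1 completes the proof. ∎

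Following Nakajima and Ninomiya (2025), we evaluate the bias of the fitted log-likelihood through the weak limit of

$$c_n=\sum_{i=1}^ng(\hat\xi_h;x_i,z_i,y_i)-\sum_{i=1}^ng(\hat\xi_h;\tilde x_i,\tilde z_i,\tilde y_i),$$

here divided by $d$. Tildes denote an independent copy of the data. The likelihood in $c_n$ is unsmoothed for every $h$.

**Theorem 3.** Under Assumptions 1–3, in probability,

$$\frac{c_n}d\to\begin{cases}3\sqrt6/2&(h=0),\\[2pt] (1-\sqrt2/h)^{-1/2}&(h\ge3/\sqrt2).\end{cases}$$

*Proof.* Given the data, the second sum has mean $-n{\rm KL}(\hat\xi_h)$ and variance at most $Cn{\rm KL}(\hat\xi_h)=O_{\rm P}(d)$. Hence Theorem 1 gives $c_n=\bar L_0(\hat u)+o_{\rm P}(d)$. For $h=0$, Theorem 2 gives the limit $F_0(\rho_0)+\rho_0/2=3\sqrt6/2$.

Let $h\ge3/\sqrt2$, and let $|t|$ be small. The function

$$s\mapsto\sqrt{s+2h^2}-\sqrt2h+2t(\sqrt{s+h^2}-h)$$

is concave on $[0,\infty)$, so it lies below its tangent at zero. Also $t^2|u-v|\le|t|^{3/2}|u-v|^2+|t|^{5/2}$. By (2) and (9), the variogram of $L_h+tL_0$ on each cell is therefore at most

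$$d\{A_t|u-v|^2+|t|^{5/2}+o(1)\},\qquad A_t=\frac1{2\sqrt2h}+\frac th+|t|^{3/2}.$$

Repeat the argument for (13), comparing now with the linear Gaussian field of variogram $A_t|u-v|^2$. Its expected supremum on a ball of radius $\rho$ is at most $\rho\sqrt{A_td}$. For fixed $R$, we obtain

$$\frac1d\sup_{B_R}(L_h+t\bar L_0)\le H(t)+C|t|^{5/4}\sqrt{\log(1/|t|)}+o_{\rm P}(1),$$

where

$$H(t)=\max_{\rho\ge0}\Big\{\rho\sqrt{A_t}-\tfrac12\sqrt{\rho^2+h^2}\Big\}=-h\sqrt{1/4-A_t}.$$

Since $\rho_h^2\le2h^2$, we have $H(0)=F_h(\rho_h)$, which is the limit of $L_h(\hat u)/d$. Evaluate at $\hat u$ and divide by $t$. Letting $n\to\infty$, then $t\to0$ from each side, and then $R\to\infty$ gives $\bar L_0(\hat u)/d\to H'(0)=(1-\sqrt2/h)^{-1/2}$. ∎

The minimum of $\rho_h$ is $2\sqrt2$, attained only at $h=2\sqrt2$. Theorem 3 thus leads to the criteria

$$\text{AIC}=-2\sum_{i=1}^n\log f(y_i\mid x_i,z_i;\hat\xi_h)+\begin{cases}3\sqrt6\,d&(h=0),\\[2pt] 2\sqrt2\,d&(h=2\sqrt2).\end{cases}\tag{14}$$

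Each equals $2n{\rm KL}(\hat\xi_h)+o_{\rm P}(d)$ plus a term that does not depend on the model.

The correction changes which model is selected. Consider two nested models satisfying the assumptions, with dimensions $d_1<d_2$ and $\liminf d_2/d_1>1$. By Theorems 1 and 2, twice the difference of their maximum log-likelihoods is $(3\sqrt6/2+o_{\rm P}(1))(d_2-d_1)$. With probability tending to 1, the classical penalty 2 selects the larger model, which has the larger divergence, while (14) selects the smaller.

## 4 Minimum divergence for change-plane regression models

We now show that no estimator improves on $\hat\xi_{2\sqrt2}$ in the local minimax sense. Let ${\rm E}_u$ and ${\rm KL}_u$ refer to the true value $(\theta^*,\tau^*+ru)$. A competing estimator $\check\xi=(\check\theta,\tau^*+r\check u)$ takes values in $\Theta^2\times\mathcal T$. It may use $\theta^*$, $\tau^*$ and the law of the covariates.

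**Theorem 4.** Under Assumptions 1–3,

$$\lim_{R\to\infty}\liminf_{n\to\infty}\,\inf_{\check\xi}\sup_{|u|\le R}{\rm E}_u\min\Big\{\frac nd{\rm KL}_u(\check\xi),R\Big\}=\sqrt2.$$

For the loss $\min\{|\check u-u|,R\}$, the corresponding value is $2\sqrt2$. The same holds with $\limsup$, and $\hat\xi_{2\sqrt2}$ attains both values.

*Proof.* Moving $\tau^*$ by $O(r)$ preserves the assumptions. It changes $J$ by a factor $1+O(r)$ and $\omega$ by $O(r)$ in $L^2$. Hence the preceding results hold along every sequence with bounded $u$, and Theorem 2 gives the upper bounds.

For the lower bound we use increments of mutual information, as in Haussler and Opper (1997). We first show that additional observations must carry a definite amount of information. We then show that this is impossible if the boundary has already been estimated too accurately.

Fix $\eta\in(0,1)$ and an integer $k$ such that $R=(1+\eta)^k$ satisfies $\eta\log R\ge4$. Take $V_0$ from Lemma 4, and let $\pi$ be uniform on $V_0/R\subset B_1$. For large $n$, its density is at most $2/{\rm vol}(B_1)$. For $v\sim\pi$, put

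$$Y_s(v')=\sqrt{sd}\,\{W_0(v')-W_0(v)\}-\tfrac{sd}2|v'-v|,\qquad \mathcal I(s)=-{\rm E}\log\int e^{Y_s}{\rm d}\pi.$$

Let $1\le s\le R$ and $1\le t\le2$. The mutual information between $u=sv$ and $\lceil tn\rceil$ observations is

$$-{\rm E}\log\int e^{L_0(sv')-L_0(sv)}\pi({\rm d}v')=\mathcal I(ts)+o(d),\tag{15}$$

where $L_0$ is formed from these observations. To verify the equality, condition on $v$ and use (6) to make the process Gaussian. Since $sv,sv'\in V_0$, Lemmas 1 and 4 show that its mean and variogram differ uniformly by $o(d)$ from those of $Y_{ts}$. By Gaussian interpolation, changing the variogram by at most $\varepsilon$ changes the expected log-integral by at most $\varepsilon/4$. This proves (15).

Jensen's inequality gives $\mathcal I(1)\le d$. Next, $Y_s$ is the log-likelihood ratio in the Gaussian shift experiment that observes $W_0(\cdot)+\sqrt{sd}\,{\rm Cov}(W_0(\cdot),W_0(v))$. Thus $\mathcal I(s)$ is the mutual information in that experiment. Replacing its posterior by the law proportional to $e^{Y_s/2}\pi$ can only lower the expected log-density at $v$. Together with Jensen's inequality, this gives

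$$\mathcal I(s)\ge-{\rm E}\log\int e^{Y_s/2}{\rm d}\pi\ge-{\rm E}\log\int e^{-sd|v'-v|/8}\pi({\rm d}v')\ge d\log(s/8)-\log2.$$

The last step uses $\int_{\mathbb R^d}e^{-\beta|v|}{\rm d}v={\rm vol}(B_1)\,d!/\beta^d$. Hence $\mathcal I(R)-\mathcal I(1)\ge(1-\eta)d\log R$, and some $s\in\{1,1+\eta,\ldots,(1+\eta)^{k-1}\}$ satisfies

$$\mathcal I((1+\eta)s)-\mathcal I(s)\ge(1-\eta)d\log(1+\eta).\tag{16}$$

Take the law of $u=sv$ as the prior. Let $D$ be the first $n$ observations, and let $D'$ be $\lceil\eta n\rceil$ further observations. By (15), the left side of (16) is ${\rm I}(u;D'\mid D)+o(d)$, where ${\rm I}$ denotes mutual information.

Given an estimator based on $D$, write $\mathcal L=\min\{n{\rm KL}_u(\check\xi)/d,R\}$. We construct a variable $T=T(u,D)$ with $e^{o(d)}$ values such that $(D,T)$ determines a ball containing $u$, of radius

$$\rho_T\le2\mathcal L+o(1).\tag{17}$$

If $\mathcal L=R$, let $T$ record this fact and use $B_R$. Otherwise (3) gives $|\check u-u|\le CR$ and $n|\check\theta-\theta^*|^2\le CRd$. The function $n{\rm KL}_u$ is convex in $\theta$, and its gradient at $\theta^*$ is then $O(d/\delta)=O(\sqrt{ndr})$. Therefore $2\mathcal L\ge\|u-\check u\|_0-o(1)$.

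In this case, apply Lemma 4 to $B_{CR}$. Let $T$ record a cell $V$ containing $u-\check u$, together with $\rho_T$, defined as $|u-\check u-u_V|$ rounded up to a multiple of $1/d$. The ball has center $\check u+u_V$. Since $\|u_V\|_\rho\ge\rho$, (9) gives (17).

Let $(x,z,y)$ be one new observation. The new observations are independent given $u$, so

$${\rm I}(u;D'\mid D)\le o(d)+\lceil\eta n\rceil\,{\rm I}(u;y\mid x,z,D,T),$$

where $o(d)$ bounds the entropy of $T$. Let $\alpha={\rm P}(e\le u^{\rm T}z\mid x,z,D,T)$. The last information is at most the expected divergence to the law with natural parameter $w^{\rm T}\{\alpha\theta^{[1]*}+(1-\alpha)\theta^{[2]*}\}$. That divergence is

$$\{\tfrac12+O(\delta)\}\,{\rm E}[j(x,z)\alpha(1-\alpha)].$$

Draw $u_1$ and $u_2$ independently from the law of $u$ given $(D,T)$. Then $2\alpha(1-\alpha)$ is the probability that they assign $(x,z)$ to different segments. By (1) and (9), the last display equals

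$$\frac d{4n}\{{\rm E}|u_1-u_2|+o(1)\}.$$

Both draws lie in the same ball of radius $\rho_T$, so ${\rm E}[|u_1-u_2|^2\mid D,T]\le2\rho_T^2$. Combining this with (16) yields

$${\rm E}\rho_T\ge2\sqrt2\,(1-\eta)\frac{\log(1+\eta)}\eta-o(1).$$

The maximum risk is at least the Bayes risk and is increasing in $R$. Thus (17) and $\eta\to0$ prove the first lower bound. For the Euclidean loss, let $T$ record $\min\{|\check u-u|,R\}$, rounded up in the same way, and whether $|\check u-u|<R$. Then $\rho_T$ is at most the loss plus $1/d$, and the same argument applies. ∎

## 5 Summary and discussion

For a change-plane with many coefficients, we have obtained the AIC penalty, the least possible divergence, and an estimator that attains it. The divergence of maximum likelihood exceeds the minimum by the factor $3\sqrt3/4\approx1.30$, and its efficiency in squared error is $16/27$. The optimal bandwidth equals the resulting root mean squared error of the boundary. As the bandwidth grows further, the penalty in Theorem 3 decreases to the regular value 2.

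The results concern one correctly specified change-plane and a jump that tends to zero. Theorems 2 and 3 give convergence in probability, with no rate in $d$, and we have not examined their finite-sample accuracy numerically. The criterion for maximum likelihood contains no unknown quantity. The optimal bandwidth depends on the single scalar $J$. By conditioning, $J$ may be replaced by any ratio-consistent estimate from independent data, but we have not constructed such an estimate. The computation of the global maximizers, and the constants for a jump of fixed size, are also not treated here.

## Appendix

### Proof of Lemma 1

For $\lambda=\ell(\theta^{[1]*})-\ell(\theta^{[2]*})$, Taylor's formula gives

$${\rm E}[\lambda\mid x,z]=\pm\tfrac12j\{1+O(\delta)\},\qquad {\rm E}[\lambda^2\mid x,z]=j\{1+O(\delta)\},$$

with the plus sign when $e\le0$. Given $z$, the variable $e$ has density $rq(\tau^{*\rm T}z+re\mid z)$, and $|jq-\chi|\le C\delta^2r|e|$. Integrating over $e$ between 0 and $X=u^{\rm T}z+hG$ gives

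$${\rm E}L_h(u)=-\tfrac{nr}2{\rm E}[\chi|X|]+O\big(d\delta\,{\rm E}|X|+dr\,{\rm E}X^2\big).\tag{18}$$

This proves (1). The bounds on the conditional mean and on the density also give the Lipschitz property.

The overlap of two intervals of length $|s|$, shifted by $t_1$ and $t_2$, has length

$$\tfrac12\{|s+t_1-t_2|+|s-t_1+t_2|\}-|t_1-t_2|.$$

Take $s=(u-v)^{\rm T}z$, and integrate both shifts against ${\rm N}(0,h^2)$ plus an atom of mass $t$ at zero. The expansion used for (18) then shows that the sum of second moments is (2). The sum of squared means is $O(n\delta^4r^2)=o(d)$.

For (3), first let $h=0$. On the event that the fitted segment is $k$ and the true segment is $l$, the conditional divergence is comparable to $\{w^{\rm T}(\theta^{[k]}-\theta^{[l]*})\}^2$. The terms with $k=l$ contribute at least $cn|\theta-\theta^*|^2$, by Assumption 1(d). The other terms are nonnegative and contribute at least $-c{\rm E}L_0(u)-Cn|\theta-\theta^*|^2$. Hence

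$$-{\rm E}\Lambda_0(\theta,u)\ge c\{n|\theta-\theta^*|^2-{\rm E}L_0(u)\}.$$

By (18) and Assumption 1(c), $-{\rm E}L_0(u)\ge cd|u|$ when $r|u|$ is below a small constant. Since $-{\rm E}L_0$ is nondecreasing along rays, (3) follows for $h=0$. Smoothing changes the segment indicators by $O(r)$ in $L^1$. It therefore changes ${\rm E}\Lambda_0$ by at most $Cnr(|\theta-\theta^*|+\delta)^2$, which is absorbed in (3). ∎

### Proof of Lemma 2

Write $Z=\sum_iX_i$. The conditional density of $e$ is at most $Cr$. This gives the variance and variogram bounds and, for $\beta\le\delta^{-1/3}$, $u,v\in B_R$ and $m\in\{2,3\}$,

$${\rm E}\big[|X_i(u)|^me^{2\beta(|X_i(u)|+|X_i(v)|)}\big]\le C\delta^m\min(1,rR).\tag{19}$$

The same bound holds for a Gaussian process with the covariance of $X_i$.

We first discretize, by a sample compression argument (compare Floyd and Warmuth 1995). Fix $v$ and $s$. Put $e_i'=e_i-v^{\rm T}z_i-s$ and $A(t)=\{i:t^{\rm T}z_i/e_i'\ge1\}$. Only the indicators with $i\in A(t)$ can change between $v$ and $v+t$. We claim that

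$${\rm E}\exp\Big\{\frac c\delta\sup_{|t|\le\delta^2}\sum_{i\in A(t)}|\lambda_i|\Big\}\le C^d.\tag{20}$$

Replace $t$ by the shortest vector $t'$ with $A(t')\supset A(t)$. This is a minimum-norm point of a polyhedron, so it lies in the span of the active constraints. It therefore equals $t_S$ for some set $S$ of at most $d$ indices with linearly independent $z_i$. Here $t_S$ is the shortest solution of $t^{\rm T}z_i=e_i'$, $i\in S$. We bound the exponential in (20) by a sum over such $S$ with $|t_S|\le\delta^2$.

Condition on the observations in $S$. Each other index lies in $A(t_S)$ with probability at most $Cr\delta^2$. These indices therefore contribute a factor at most $(1+Cr\delta^2)^n\le C^d$.

If $|S|=k\ge1$, the condition $|t_S|\le\delta^2$ confines $(e_i')_{i\in S}$ to an ellipsoid of volume at most $(C\delta^2/\sqrt k)^k\prod_{i\in S}|z_i|$. Since ${\rm E}|z|\le\sqrt d$, the left side of (20) is at most

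$$C^d\Big\{1+\sum_{k=1}^d\binom nk\big(Cr\delta^2\sqrt{d/k}\big)^k\Big\}\le C^d\Big\{1+\sum_{k=1}^d\big(C(d/k)^{3/2}\big)^k\Big\}.$$

As $(d/k)^k\le e^d$, this proves (20).

Let $N\subset U$ be a $\delta^2$-net with $\log|N|\le Cd\log(R/\delta)$. Average (20) over $s$ by Jensen's inequality, and take the maximum over $v\in N$. Replacing $U$ by $N$ then changes $\sup(Z+\mu)$ by at most $Cd\delta\log(R/\delta)$ in $L^1$. By (7), the same holds for $\Gamma$.

Next we use Lindeberg replacement for a smooth maximum, as in Chatterjee (2006). Let $F(X)=\beta^{-1}\log\int e^{\beta(X+\mu)}{\rm d}\pi$, where $\pi$ is any finite measure on $B_R$. Replace the summands one at a time by Gaussian ones. At step $i$, let $\langle\cdot\rangle$ denote the average under the normalized measure in $F$ with the $i$th summand omitted. This measure is independent of that summand.

Inserting a summand $X$ increases $F$ by $\phi(1)$, where $\phi(t)=\beta^{-1}\log\langle e^{t\beta X}\rangle$. The expectations of $\phi'(0)$ and $\phi''(0)$ are the same for the original and Gaussian summands. By Jensen's inequality,

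$$|\phi'''(t)|\le8\beta^2\frac{\langle|X|^3e^{t\beta X}\rangle}{\langle e^{t\beta X}\rangle}\le8\beta^2\langle|X|^3e^{t\beta X}\rangle\langle e^{-t\beta X}\rangle.$$

Thus (19) gives $|{\rm E}F(Z)-{\rm E}F(\Gamma)|\le C\beta^2d\delta R$. Taking $\beta=1$ proves (6).

Also $\langle X\rangle\le\phi(1)\le\langle Xe^{\beta X}\rangle$, so the Efron–Stein inequality and (19) give ${\rm V}[F(Z)]\le CdR$. When $\pi$ is counting measure on $N$, $F$ differs from the maximum by at most $\beta^{-1}\log|N|$. The choice $\beta=(\delta R)^{-1/3}$ proves (4). Finally, (5) follows from (4) for $\pm Z$, from (7), and from $(\delta R)^{1/3}\log(R/\delta)\le C\sqrt R$. ∎

### Proof of Lemma 3

We use Theorem 1 of Chen and Sen (2017) in the following form. Let $\zeta$ be a polynomial with nonnegative coefficients and $\zeta(0)=0$. If a centered Gaussian process on the unit sphere of $\mathbb R^d$ has covariance $\zeta(u^{\rm T}v)$, its expected maximum divided by $\sqrt d$ converges to

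$$\mathcal P(\zeta)=\inf_\phi\frac12\Big\{\zeta'(0)\phi(0)+\int_0^1\Big(\zeta''(t)\phi(t)+\frac1{\phi(t)}\Big){\rm d}t\Big\}.$$

The infimum is over positive, continuous, nonincreasing, concave functions on $[0,1]$. In their notation, $\phi(t)=L-\int_0^t\alpha$. The linear term of $\zeta$ is equivalent to their external field, by rotational invariance and concentration of the norm of a Gaussian vector.

Put $s^2=\rho^2+h^2$. On the sphere of radius $\rho$, $W_h$ has the same increments as the process with covariance $\zeta(u^{\rm T}v/\rho^2)$, where

$$\zeta(t)=2^{-1/2}\big\{s-\sqrt{s^2-\rho^2t}\big\}.$$

The Taylor coefficients of $\zeta$ are nonnegative and summable. Let $\zeta_K$ be its Taylor polynomial of degree $K$. The remainder corresponds to an independent process with variogram at most $\min[|u-v|,4\{\zeta(1)-\zeta_K(1)\}]$. By (8), its expected maximum divided by $\sqrt d$ tends to zero as $K\to\infty$, uniformly in $d$. It therefore suffices to compute $\lim_K\mathcal P(\zeta_K)$.

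Let $t_0=\min\{1,2s^2/(3\rho^2)\}$. For $K\ge2$ and $t\le t_0$, we have $t\zeta_K''-\zeta_K'\le t\zeta''-\zeta'\le0$. Thus $\zeta_K'(t)\ge At$ on $[0,t_0]$, where $A=\zeta_K'(t_0)/t_0$. Integration by parts gives

$$\zeta_K'(0)\phi(0)+\int_0^{t_0}(\zeta_K''-A)\phi\,{\rm d}t=-\int_0^{t_0}\{\zeta_K'(t)-At\}\phi'(t)\,{\rm d}t\ge0.$$

The arithmetic–geometric mean inequality now yields

$$\mathcal P(\zeta_K)\ge\sqrt{t_0\zeta_K'(t_0)}+\int_{t_0}^1\sqrt{\zeta_K''}\,{\rm d}t.$$

For an upper bound, take $\phi=\{t_0/\zeta'(t_0)\}^{1/2}$ on $[0,t_0]$ and $\phi=(\zeta'')^{-1/2}\propto(s^2-\rho^2t)^{3/4}$ on $(t_0,1]$. This function is continuous, nonincreasing and concave. If $h=0$, add a positive constant and let it tend to zero with $K$ fixed. The resulting upper bound is the right side of the last display with $\zeta$ in place of $\zeta_K$. By monotone convergence,

$$\lim_{K\to\infty}\mathcal P(\zeta_K)=\sqrt{t_0\zeta'(t_0)}+\int_{t_0}^1\sqrt{\zeta''}\,{\rm d}t=m_h(\rho).$$

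Finally, the ball in $\mathbb R^d$ contains its boundary sphere and is the projection of a sphere in $\mathbb R^{d+1}$. The variogram increases with distance, so the Sudakov–Fernique inequality gives the same limit for the ball. ∎
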